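# Global and Superlinear Convergence of the Beale-Powell Restart Algorithm with Negative Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Yuan proved that the Beale-Powell restart algorithm with Wolfe line searches converges globally when its two parameters are truncated at zero. We replace zero by negative lower bounds, described by a number $\tau\ge0$ and a concave function $\omega\ge0$. In three or more variables, $\liminf\|g_k\|=0$ is guaranteed for all continuously differentiable functions with a bounded level set if and only if $\tau\le1$ and $\int_1^\infty dr/[r(1+\omega(r))]=\infty$. We also show that truncation at zero can make the rate merely linear, even with exact line searches. Some of the admissible bounds remove this defect: under asymptotically exact line searches, convergence to a minimizer with a continuous positive definite Hessian is R-superlinear.

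**Keywords**: unconstrained optimization, conjugate gradient, restart, truncation, global convergence, superlinear convergence.

Conjugate gradient methods for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{0.1}$$

generate points $x_{k+1}=x_k+\alpha_kd_k$, beginning with $d_1=-g_1$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $u_k=d_k/\|d_k\|$, with the Euclidean norm. The recurrence $d_k=-g_k+\beta_kd_{k-1}$ may converge only linearly, even if $f$ is quadratic near the solution [1, 2]. Periodic restarts along $-g_k$ give $n$-step quadratic convergence [3, 4], but they discard the previous direction. Beale [5] showed how to restart from an arbitrary direction $d_t$, by taking

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_t, \tag{0.2}$$

$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \gamma_k=\frac{g_k^Ty_t}{d_t^Ty_t}, \tag{0.3}$$

where the last term of (0.2) is omitted for $k=t+1$. Together with the restart tests of Powell [6], this is the Beale-Powell algorithm.

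Dai and Yuan [7] deduced from an example in [8] that the algorithm can fail. They then replaced $\beta_k$ and $\gamma_k$ by their positive parts and extended the analysis of Gilbert and Nocedal [9]. Their main theorem gives $\liminf\|g_k\|=0$ for a Lipschitz gradient and a bounded level set. Three-term methods under other restrictions on the parameters are treated in [10].

More is known about two-term methods. For the Polak-Ribière method, zero cannot be replaced by a negative constant [11]. Hager and Zhang [12] and Dai and Kou [13] obtained convergence for their formulae with negative bounds that are $O(1/\|d_{k-1}\|)$ while the gradient norms stay between positive constants. Lipschitz continuity is avoided in [14] by enforcing an angle condition. Diao [15] showed that the Hestenes-Stiefel method can fail for all Wolfe constants, on a function with unbounded level sets. These results do not say how negative the parameters of (0.2) may be.

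In this paper we impose the bounds

$$\beta_{t+1}\|d_t\|\ge-\omega(\|d_t\|),\qquad \gamma_k\|d_t\|\ge-\tau\beta_k\|d_{k-1}\|-\omega(\|d_t\|), \tag{0.4}$$

where $\tau\ge0$ and $\omega:(0,\infty)\to[0,\infty)$ is concave. For $n\ge3$, Wolfe line searches and bounded level sets, we prove that $\liminf\|g_k\|=0$ is guaranteed exactly when

$$\tau\le1\qquad\text{and}\qquad\int_1^\infty\frac{dr}{r(1+\omega(r))}=\infty. \tag{0.5}$$

Sufficiency needs only a continuous gradient, while the counterexamples are infinitely differentiable. The case $\tau=0$, $\omega=0$ contains the theorem of [7]. The function $\omega(r)=\log(3+r)$ is admissible, but $\log^2(3+r)$ is not. Thus it is not enough that the lower bound on $\beta_{t+1}$ tends to zero as $\|d_t\|$ grows. The obstruction comes from the third term, which can restore a long direction $d_t$ after the method has searched backwards along a much shorter one.

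The relaxation matters for the rate of convergence. For every $n\ge3$ we give an example on which the algorithm of [7], with exact line searches, converges only linearly to a nondegenerate minimizer. In contrast, if $\omega(r)/r\to\infty$ as $r\downarrow0$ and the line searches are asymptotically exact, convergence to such a minimizer of a $C^2$ function is R-superlinear.

## 1. Beale-Powell algorithm with relaxed truncation

Let $n\ge2$. The line search is required to satisfy the Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta g_k^Ts_k, \tag{1.1}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.2}$$

with $0<\delta<\sigma<1$. The strong Wolfe conditions have $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$ in place of (1.2). The truncated parameters are

$$\tilde\beta_k=\max\Big\{\beta_k,-\frac{\omega(\|d_t\|)}{\|d_t\|}\Big\},\qquad \tilde\gamma_k=\max\Big\{\gamma_k,-\frac{\tau\beta_k\|d_{k-1}\|+\omega(\|d_t\|)}{\|d_t\|}\Big\}. \tag{1.3}$$

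Since $\omega$ is concave and nonnegative, $\omega(r)$ is nondecreasing and $\omega(r)/r$ is nonincreasing.

*Algorithm 1.*

*Step* **1** Choose $x_1$, $c_1,c_2\in(0,1)$ and $c_3>1$. Put $k=t=1$, $d_1=-g_1$, and go to Step 5.

*Step* **2** Put $t=k-1$ if $k-t\ge n$ or

$$|g_{k-1}^Tg_k|>c_1\|g_k\|^2. \tag{1.4}$$

*Step* **3** If $k=t+1$, go to Step 4. Otherwise form $d_k=-g_k+\beta_kd_{k-1}+\tilde\gamma_kd_t$. If

$$-c_3\|g_k\|^2\le g_k^Td_k\le-c_2\|g_k\|^2, \tag{1.5}$$

go to Step 5; if not, put $t=k-1$.

*Step* **4** Form $d_k=-g_k+\tilde\beta_kd_t$. If $g_k^Td_k>-c_2\|g_k\|^2$, reset $\tilde\beta_k=0$ and $d_k=-g_k$.

*Step* **5** Stop if $g_k=0$. Otherwise find $\alpha_k>0$ satisfying (1.1) and (1.2), put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 2.

Every search direction satisfies

$$g_k^Td_k\le-c_2\|g_k\|^2,\qquad d_k^Ty_k\ge(1-\sigma)c_2\|g_k\|^2. \tag{1.6}$$

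A three-term direction is formed only when (1.4) fails, and then $\beta_k>0$. Hence the lower bounds in (1.3) are nonpositive, and truncation never increases the modulus of a parameter.

In [7], sufficient descent of the restart direction is secured by continuing the line search, in which case the reset in Step 4 is never used. So the modified algorithm of [7] is the case $\tau=0$, $\omega=0$. (The formula for $\gamma_k$ is printed there with $t-1$ in place of $t$. We use Beale's formula (0.3). The sufficiency proof in Section 3 covers either reading.)

The successive values $t_1<t_2<\cdots$ of $t$ are called *restart indices*. The steps $s_k$ with $t_j\le k<t_{j+1}$ form the $j$-th *cycle*, whose length $t_{j+1}-t_j$ is at most $n-1$. The directions $d_k$ with $t_j<k\le t_{j+1}$ are computed with $t=t_j$.

## 2. Non-convergence examples

As in Powell's example [8], our iterates oscillate near a line while the directions grow. We prescribe the data first and interpolate afterwards, an approach also used in [16]. The following elementary extension lemma will suffice.

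**Lemma 2.1** *Let $\{x_k\}$ be bounded, with $\|x_j-x_k\|\ge ck^{-2}$ for all $j\ne k$ and some $c>0$. Let $F\in C^\infty(\mathbb R^n)$, and let numbers $f_k$ and vectors $g_k$ satisfy $f_k-F(x_k)=O(\zeta^k)$ and $g_k-\nabla F(x_k)=O(\zeta^k)$, where $0<\zeta<1$. Then some $f\in C^\infty(\mathbb R^n)$, equal to $F$ outside a ball, has $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.*

**Proof** Let $\chi$ be smooth, supported in the unit ball, and equal to one near the origin. Put

$$f(x)=F(x)+\sum_k\chi\big(2k^2(x-x_k)/c\big)\big[f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\big].$$

The derivatives of order $i$ of the $k$-th term are $O(k^{2i}\zeta^k)$, so the series may be differentiated termwise any number of times. The $k$-th term vanishes near each $x_j$ with $j\ne k$. □

**Theorem 1** *Let $n\ge3$ and suppose that (0.5) fails. For any admissible $c_1,c_2,c_3,\delta,\sigma$, there are a function $f\in C^\infty(\mathbb R^n)$, equal to $\|x\|^2$ outside a ball, and an infinite run of Algorithm 1 that satisfies the strong Wolfe conditions and has $\inf_k\|g_k\|>0$.*

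**Proof** All vectors will lie in $\mathbb R^3\subset\mathbb R^n$. All cycles will have length one or two, and (1.4) will hold whenever $t$ changes, so the test $k-t\ge n$ plays no role. Steps 2–4 do not involve the steplengths. We may therefore construct the gradients and directions before the iterates.

*(a) The general scheme.* We shall choose nonzero vectors $p_k\in\mathbb R^2$, $k\ge2$, of period $N$, and divide each period into cycles in the same way. The first period starts at $k=2$, and the last cycle of each period has length one.

To each restart index $t$ we attach a linear isometry $Q_t$ from $\mathbb R^2$ onto the plane $d_t^\perp\subset\mathbb R^3$. With a constant $\nu$ to be specified, we prescribe

$$g_{t+1}=Q_tp_{t+1},\qquad g_{t+2}=Q_tp_{t+2}+\nu d_t/\|d_t\|^2, \tag{2.1}$$

the second formula being used only in a cycle of length two. At the next restart index $t'$, we obtain $Q_{t'}$ from $Q_t$ by the rotation of least angle that carries the line $\mathbb Rd_t$ to $\mathbb Rd_{t'}$. To start, take a small $g_1\ne0$, any $Q_1$, and $g_2=Q_1p_2$. Then $\|d_2\|\ge\|p_2\|^2/\|g_1\|$ is as large as we wish.

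At the first index $t$ of a period, $d_t=-g_t+\tilde\beta_td_{t-1}$ with $g_t=Q_{t-1}p_t\perp d_{t-1}$. Writing $D=\|d_t\|$, we see that the sine of the rotation angle is $\|p_t\|/D$. Thus

$$g_t^Td_t=-\|p_t\|^2,\qquad\|g_t-Q_tp_t\|\le2\|p_t\|^2/D. \tag{2.2}$$

We follow one period as $D\to\infty$. All estimates will be uniform over the initial states satisfying (2.2). Suppose that at a restart index $t$ of this period,

$$\|d_t\|\asymp D,\qquad g_t=Q_tp_t+O(1/D),\qquad g_t^Td_t\to-\|p_t\|^2, \tag{2.3}$$

where $\asymp$ means that the ratio lies between positive constants. Write $p,p',p''$ for $p_t,p_{t+1},p_{t+2}$. The inner products of the gradients in the cycle tend to those of the corresponding planar vectors, and

$$g_{t+1}^Td_t=0,\qquad g_{t+1}^Td_{t+1}=-\|g_{t+1}\|^2,\qquad\beta_{t+1}\to\frac{p'^T(p'-p)}{\|p\|^2}. \tag{2.4}$$

In particular, Step 4 makes no reset. In a cycle of length two,

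$$g_{t+2}^Td_{t+1}=-p'^Tp''+\nu\tilde\beta_{t+1}. \tag{2.5}$$

We shall always have $\nu\tilde\beta_{t+1}\to0$, so that

$$\beta_{t+2}\to\beta^*=\frac{p''^T(p''-p')}{p'^T(p'-p'')},\qquad\gamma_{t+2}\to\gamma^*=\frac{p''^T(p'-p)}{\|p\|^2}. \tag{2.6}$$

The parameter $\gamma_{t+2}$ will not be truncated, and we take $\nu=\beta^*p'^Tp''/\gamma^*$. Then $g_{t+2}^Td_{t+2}\to-\|p''\|^2$, so (1.5) holds for large $D$.

For either length, $d_{t'}=\pi_td_t+O(1)$, where the *multiplier* $\pi_t$ is $\tilde\beta_{t+1}$ or $\beta_{t+2}\tilde\beta_{t+1}+\gamma_{t+2}$. If $\pi_t$ has a nonzero limit, then

$$u_{t'}=\operatorname{sign}(\pi_t)u_t+O(1/D),\qquad Q_{t'}=Q_t+O(1/D), \tag{2.7}$$

and (2.3) holds at $t'$.

*(b) Two patterns.* Put $\eta=\lim_{r\to\infty}\omega(r)/r$. At least one of the following cases applies.

*Case A: $\tau>1$ or $\eta>0$.* Choose $h\in(0,1/2)$ with $h/2<\tau h^2+\eta$. The period begins with the cycle

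$$p=(-1,1),\qquad p'=(1,0),\qquad p''=(0,h).$$

For large $D$, (1.4) holds at $t+1$ and fails at $t+2$. Here $\nu=0$, $\beta_{t+1}\to1$, $\beta^*=h^2$ and $\gamma^*=-h/2$. The lower bound for $\gamma_{t+2}$ tends to $-\tau h^2-\eta<\gamma^*$, so it is inactive. The multiplier tends to $h^2-h/2<0$.

Next come $m$ cycles of length one with $p_{k+1}=-\rho p_k$, where $\rho=(\sqrt2/h)^{1/m}>1$. Take $m$ so large that $\rho<1/c_1$ and $2^m(h/2-h^2)>2$. In each of these cycles (1.4) holds, and the multiplier tends to $\rho(\rho+1)>2$. The last vector has length $\sqrt2$, so a reflection of $\mathbb R^2$ exchanges it with $(-1,1)$. The second half of the period is the image of the first under this reflection. By (2.4) and (2.5), $g_{k+1}^Td_k=0$ throughout.

*Case B: $\eta=0$ and the integral in (0.5) is finite.* Fix $\sigma_0\in(\delta,\sigma)$ and put $a=(1-\sigma_0)/A$, where $A$ is so large that

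$$a<A,\qquad\delta(1+a^2)<\sigma_0<c_1(1+A^2)<A^2-1,\qquad\frac12<\frac{A(A-a)}{1+A^2}<1. \tag{2.8}$$

The period begins with the two cycles

$$(1,A),\ (1,a),\ (1,-A)\qquad\text{and}\qquad(1,-A),\ (1,-a),\ (1,A).$$

In both, $p^Tp'=1+aA>\|p'\|^2$ and $p'^Tp''=\sigma_0$. Thus (1.4) holds at $t+1$ and fails at $t+2$. Since $\beta_{t+1}\to a(a-A)/(1+A^2)<0$ and $\eta=0$, this parameter is truncated:

$$\tilde\beta_{t+1}\to0,\qquad d_{t+1}=-g_{t+1}-\omega(\|d_t\|)u_t. \tag{2.9}$$

Further, $\beta^*=A/a$, and both $\gamma_{t+2}$ and the multiplier tend to $\gamma^*=A(A-a)/(1+A^2)\in(1/2,1)$. By (2.5),

$$\frac{g_{t+2}^Td_{t+1}}{g_{t+1}^Td_{t+1}}\to\frac{\sigma_0}{1+a^2}\in(0,\sigma).$$

The period ends with $2m$ cycles of length one that alternate between $(1,A)$ and $(1,-A)$. They satisfy (1.4) by (2.8), and their multipliers tend to $2A^2/(1+A^2)>1$. Choose $m\ge1$ so that the product of all the limiting multipliers of the period exceeds two.

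*(c) The infinite sequences.* In each case there is $D_0\ge2$ such that any period starting from (2.2) with $D\ge D_0$ is executed as described, satisfies $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$, and at least doubles $D$. The next period again starts from (2.2). Taking $\|d_2\|\ge D_0$, we obtain infinite sequences, and $\|d_t\|$ grows at least geometrically over the restart indices.

By (2.7), there are $\zeta\in(0,1)$, a unit vector $e$ and a linear isometry $Q:\mathbb R^2\to e^\perp$ such that

$$g_k=Qp_k+O(\zeta^k). \tag{2.10}$$

In Case A, $u_k=\epsilon_ke+O(\zeta^k)$, where the sign $\epsilon_k$ changes every $N/2$ indices. In Case B, $u_t=e+O(\zeta^t)$ at all restart indices. In both cases $\inf\|g_k\|>0$.

*(d) The iterates.* Write $x_k=\xi_ke+Qz_k$. We first define these points for $k\ge K$, where $K$ is large and starts a period.

In Case A, choose an $N$-periodic sequence $\bar\xi_k$ with $N$ distinct values and $\epsilon_k(\bar\xi_{k+1}-\bar\xi_k)>0$. Determine $\alpha_k>0$ by requiring $\xi_k=\bar\xi_k+1/k$. Then $z_{k+1}-z_k$ and $g_k^Ts_k$ are $O(\zeta^k)$. After a translation, $z_k=O(\zeta^k)$.

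In Case B, let $t$ start a period and put

$$\alpha_{t+1}=\alpha_{t+3}=\theta_t:=1/\omega(\|d_t\|).$$

The integral in (0.5) is finite and $\|d_t\|$ at least doubles in each period, so $\sum\theta_t<\infty$. By (2.9),

$$s_{t+1}=-\theta_tg_{t+1}-u_t,\qquad s_{t+3}=-\theta_tg_{t+3}-\ell_tu_{t+2}, \tag{2.11}$$

where $\ell_t=\omega(\|d_{t+2}\|)/\omega(\|d_t\|)$. We have $\ell_t\in[1/2,1]$, because $\|d_{t+2}\|/\|d_t\|\in[1/2,1]$.

All other directions are nearly parallel to $e$, and we use them to reach prescribed values of $\xi$. Take $\xi_t=1/t$ and $\xi_{t+1}=0.1+1/t$, which gives $\xi_{t+2}=-0.9+1/t+O(\zeta^t)$. Take $\xi_{t+3}\in[-0.8,-0.7]$, which gives $\xi_{t+4}\in[-1.9,-1.1]$. For $5\le i<N$, take $\xi_{t+i}=\bar\xi_i+1/t$, with fixed strictly increasing $\bar\xi_i\in(-0.5,0)$. All steplengths are then positive.

The difference $\xi_{t+4}-\xi_{t+3}$ is fixed by (2.11). We select $\xi_{t+3}$ so that both of these coordinates differ by at least $10^{-2}l^{-2}$ from their counterparts in the $l$-th period, for every earlier period $l$. This is possible because the excluded set has measure at most $4\cdot10^{-2}\sum l^{-2}<0.1$.

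Apart from (2.11), every step has $z_{k+1}-z_k=O(\zeta^k)$ and $g_k^Ts_k=O(\zeta^k)$. Hence $z_k$ converges, and we translate its limit to zero. Put $T=2\sum_{i\ge0}\theta_{t+iN}$. Up to errors $O(\zeta^t)$,

$$z_t=z_{t+1}=(T,0),\qquad z_{t+2}=z_{t+3}=(T-\theta_t,-a\theta_t),\qquad z_{t+4}=\cdots=z_{t+N}=(T-2\theta_t,0).$$

To the same accuracy, the successive decreases of $p_k^Tz_k$ in the period are

$$0,\quad\sigma_0\theta_t,\quad a(A-a)\theta_t,\quad(1+a^2)\theta_t,\quad0,\ \dots,\ 0.$$

The two steps (2.11) have $-g_k^Ts_k=(1+a^2)\theta_t$. So (2.8) gives

$$p_k^Tz_k-p_{k+1}^Tz_{k+1}\ge-\delta g_k^Ts_k-C\zeta^k \tag{2.12}$$

for some constant $C$. This also holds in Case A, where every term is $O(\zeta^k)$.

In both cases, define $x_k=x_{k+1}-\alpha_kd_k$ for $k=K-1,\dots,1$, with $\alpha_k$ so large that $x_k$ is at distance at least one from all later points. The whole sequence is bounded. By the choice of the $\xi_k$, it has the separation required in Lemma 2.1.

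*(e) The function.* For $k\ge K$ we have $\xi_k\in I_{k\bmod N}$, where $I_0,\dots,I_{N-1}$ are disjoint compact intervals. Choose $F\in C^\infty(\mathbb R^n)$ equal to $(Qp_k)^Tx$ near the segment $I_{k\bmod N}\,e$ for each $k$, and equal to $\|x\|^2$ outside a ball. For large $k$, $F(x_k)=p_k^Tz_k$ and $\nabla F(x_k)=Qp_k$. After enlarging $C$, (2.12) therefore gives

$$F(x_k)-F(x_{k+1})\ge-\delta g_k^Ts_k-C\zeta^k\quad\text{for all }k\ge1.$$

The values $f_k=F(x_k)+C\zeta^k/(1-\zeta)$ satisfy (1.1). Lemma 2.1 and (2.10) now provide $f$. □

No truncation or reset occurs in Case A. That example is therefore also a run of the original Beale-Powell algorithm, for any $c_1\in(0,1)$; the example in [7] requires $c_1<1/3$.

## 3. Convergence of the relaxed algorithm

**Assumption 1.** *The function $f$ is continuous, the level set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded, and $f$ is continuously differentiable in a neighborhood of $\mathcal L$.*

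Then $\mathcal L$ is compact, $\nabla f$ is uniformly continuous on it, and $\|g_k\|\le M$ for some $M$. In the next two lemmas we consider an infinite run with

$$\|g_k\|\ge\mu>0\quad\text{for all }k. \tag{3.1}$$

We take from [9] the idea that many long and nearly parallel steps cannot stay in $\mathcal L$. We take from [7] the comparison of each direction with $d_t$, and the observation that short steps cause restarts. Those proofs rest on $u_{k+1}-u_k\to0$, which is not available here because directions may reverse. We shall instead bound from below the steplengths needed to remain in $\mathcal L$.

**Lemma 3.1** *Under Assumption 1 and (3.1), $\sum\alpha_k<\infty$ and $\|d_k\|\to\infty$.*

**Proof** By (1.1) and (1.6), $f(x_k)-f(x_{k+1})\ge\delta c_2\mu^2\alpha_k$, which gives the first claim. Also

$$d_k^Ty_k\ge\kappa:=(1-\sigma)c_2\mu^2. \tag{3.2}$$

If $d_k$ were bounded on a subsequence, then $s_k\to0$ and hence $y_k\to0$ on it, contrary to (3.2). □

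Put $D_j=\|d_{t_j}\|$, $v_j=u_{t_j}$ and $W_j=1+\omega(D_j)$.

**Lemma 3.2** *Suppose that Assumption 1 and (3.1) hold and that $\tau\le1$. There are $B>1$, $C>0$ and $\lambda>0$ such that, for all large $j$ and $t_j\le k\le t_{j+1}$,*

$$\|d_k\|\le BD_j,\qquad\|d_k\|\,\|u_k-v_j\|\le CW_j. \tag{3.3}$$

*If, in addition, all steps of the $j$-th cycle have norm at most $\lambda$, then*

$$D_{j+1}\le B^{-3}D_j. \tag{3.4}$$

**Proof** By (3.2), all parameters are bounded in modulus by $b=2M^2/\kappa$. Once $D_j\ge M$, induction gives $\|d_{t_j+i}\|\le(2b+1)^iD_j$ for $i\le t_{j+1}-t_j$. So we may take $B=(2b+1)^{n-1}$.

Let $\Delta_k=\|d_k\|\,\|u_k-v_j\|$, so that $\Delta_{t_j}=0$. A three-term direction can be written as

$$d_k=a_kv_j-g_k+\beta_k\|d_{k-1}\|(u_{k-1}-v_j),\qquad a_k=\beta_k\|d_{k-1}\|+\tilde\gamma_kD_j.$$

Since $\beta_k>0$ and $\tau\le1$, (1.3) gives $a_k\ge-\omega(D_j)$. For $k=t_j+1$ we have $d_k=a_kv_j-g_k$, where again $a_k=\tilde\beta_kD_j\ge-\omega(D_j)$.

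In either case $d_k$ is within $M+b\Delta_{k-1}+\omega(D_j)$ of $\max\{a_k,0\}v_j$. Hence $\|d_k\|$ is within the same distance of $\max\{a_k,0\}$, and

$$\Delta_k\le2\big(M+b\Delta_{k-1}+\omega(D_j)\big).$$

At most $n-1$ applications of this inequality complete the proof of (3.3).

By uniform continuity, choose $\lambda$ so that $\|s_k\|\le\lambda$ implies

$$\|y_k\|<(1-c_1)\mu,\qquad M\|y_k\|/\kappa\le B^{-3}/2.$$

For such a step, $g_{k+1}^Tg_k\ge\|g_{k+1}\|^2-\|g_{k+1}\|\,\|y_k\|>c_1\|g_{k+1}\|^2$, so $k$ is a restart index. Moreover $|\beta_{k+1}|\le B^{-3}/2$. A cycle consisting of such steps thus has length one, and $D_{j+1}\le M+B^{-3}D_j/2$. As $D_j\to\infty$, (3.4) follows. □

We can now prove the main result.

**Theorem 2** *Suppose that Assumption 1 and (0.5) hold. Then Algorithm 1 either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.5}$$

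*For each $n\ge3$ and each admissible choice of $c_1,c_2,c_3,\delta,\sigma$, condition (0.5) is also necessary for this conclusion to hold for all functions and runs. It remains necessary if only $C^\infty$ functions with Lipschitz gradient and strong Wolfe steps are considered.*

**Proof** Necessity is Theorem 1. For sufficiency, suppose that an infinite run violates (3.5), so that (3.1) holds. Note that $\omega(r)/r\to0$ as $r\to\infty$, since otherwise the integral in (0.5) would be finite. Hence $W_j/D_j\to0$.

Let $R$ be the diameter of $\mathcal L$, and fix an integer $m$ with $m\lambda/4\ge R+1$. Let Lemma 3.2 hold for $j\ge J_0$, and put $J_i=J_0+im$. For $i\ge0$, the cycles $J_i\le j<J_{i+1}$ form *block* $i$. Call the block *good* if

$$D_{J_{i+1}}\ge B^{-m}D_{J_i}. \tag{3.6}$$

By (3.3), no block increases $D_j$ by a factor of more than $B^m$. If $G$ of the first $i$ blocks are good, then $D_{J_i}\le B^{m(2G-i)}D_{J_0}$. Since $D_j\to\infty$, we get $G\ge i/2$ for large $i$. Thus, for large $l$, the $l$-th good block is among the first $2l$ blocks, and throughout it

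$$D_j\le D_{J_0}B^{2ml}. \tag{3.7}$$

Consider this block. If $q$ of its cycles contain no step longer than $\lambda$, then (3.3), (3.4) and (3.6) give $B^{-m}\le B^{m-q}B^{-3q}$. So $q\le m/2$, and

$$\sum_{\rm block}\|s_k\|\ge m\lambda/2. \tag{3.8}$$

By (3.3) and (3.6), each ratio $D_{j+1}/D_j$ in the block is at least $B^{-2m}$. Using (3.3) with $k=t_{j+1}$, we find

$$\|v_{j+1}-v_j\|\le CW_j/D_{j+1}\le CB^{2m}W_j/D_j.$$

The right side tends to zero and $m$ is fixed. So for large $l$, all the $v_j$ of the block lie within $1/2$ of the first one, which we call $v$. For a step of the $j$-th cycle, (3.3) now gives

$$v^Ts_k=\|s_k\|\,v^Tv_j+\alpha_k\|d_k\|\,v^T(u_k-v_j)\ge\tfrac12\|s_k\|-C\alpha_kW_j.$$

Sum this over the block. The left side sums to at most $R$, while $\frac12\sum\|s_k\|\ge R+1$ by (3.8). With (3.7), this shows that

$$\sum_{\rm block}\alpha_k\ge\frac1{C\big(1+\omega(D_{J_0}B^{2ml})\big)}. \tag{3.9}$$

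The right side is nonincreasing in $l$. By the integral test, the substitution $r=D_{J_0}B^{2ml}$ and (0.5), its sum over $l$ is infinite. This contradicts Lemma 3.1. □

If $x^*$ is the only stationary point in $\mathcal L$, then it is the unique minimizer. In that case (3.5) and the monotonicity of $f(x_k)$ give $x_k\to x^*$.

## 4. Rate of convergence

We first show that truncation at zero can remove the third term permanently. The linear behavior of the unrestarted method, found in [1, 2], then reappears.

**Proposition 4.1** *Let $n\ge3$, $r\in(0,1)$, $\delta\le1/2$, $\tau=0$ and $\omega=0$. There are $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 1 and a run of Algorithm 1 with the following properties. Each step minimizes $f$ along its line, $x_k\to0$, $f$ is a strictly convex quadratic near its minimizer $0$, and $\|g_{k+1}\|=r\|g_k\|>0$ for all $k\ge2$.*

**Proof** Let $e_0,\dots,e_{n-2},w$ be an orthonormal basis and put $q=\sqrt{1-r^2}$. Define an orthogonal matrix $P$ by

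$$Pe_j=e_{j+1}\ \ (j<n-2),\qquad Pe_{n-2}=re_0+qw,\qquad Pw=-qe_0+rw.$$

Put $e_j=P^je_0$ for all $j\ge0$. Then

$$e_i^Te_{i+j}=0\ \ (1\le j\le n-2),\qquad e_i^Te_{i+n-1}=r. \tag{4.1}$$

The matrix $H=(I-rP)(I-rP)^T$ is positive definite and commutes with $P$. The vector $d=-e_0+(r/q)w$ satisfies $Pd=-e_1+rd$. Hence $(I-rP)^Td=-e_0$ and $Hd=re_1-e_0$. For $k\ge2$ define

$$g_k=(rP)^{k-2}e_0,\qquad d_k=(rP)^{k-2}d,\qquad x_k=H^{-1}g_k.$$

It follows that

$$x_{k+1}=x_k+d_k,\qquad d_{k+1}=-g_{k+1}+r^2d_k,$$

$$g_{k+1}^Td_k=g_{k+1}^Tg_k=0,\qquad g_k^Td_k=-\|g_k\|^2,$$

and so $\beta_{k+1}=r^2$. Put $g_1=-d_1=-(q/r)w$. Then $\beta_2=r^2/q^2$ and $d_2=-g_2+\beta_2d_1$.

For $t+2\le k\le t+n-1$, (4.1) gives $g_k^Ty_t=-g_k^Tg_t\le0$; when $t=1$ we use $e_{k-2}\perp w$. Hence every $\tilde\gamma_k$ is zero, and Algorithm 1 generates these directions.

Finally put $x_1=x_2-q^{-2}d_1$ and $\phi(x)=\frac12x^THx$. Since $w^THw=q^2$, we have $\phi(x_k)-\phi(x_{k+1})=-\frac12g_k^Ts_k$ for $k=1$, as well as for $k\ge2$. With $\chi$ as in Lemma 2.1, take

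$$f(x)=\phi(x)+\chi\big((x-x_1)/h\big)(g_1-Hx_1)^T(x-x_1).$$

For small $h>0$, both $f$ and $\phi$ exceed $\phi(x_2)$ on the support of the added term. All the assertions follow. □

We now turn to bounds that avoid this behavior.

**Assumption 2.** (i) *The run is infinite and $x_k\to x^*$, where $\nabla f(x^*)=0$, $f$ is twice continuously differentiable near $x^*$, and $H=\nabla^2f(x^*)$ is positive definite.* (ii) *$\sigma_k:=|g_{k+1}^Td_k|/|g_k^Td_k|\to0$.* (iii) *$\omega(r)/r\to\infty$ as $r\downarrow0$.*

From now on all indices are large, and $C$ denotes constants independent of them. We have $\|g_k\|\asymp\|x_k-x^*\|$ and $f(x_k)-f(x^*)\asymp\|g_k\|^2$. Since $f(x_k)$ decreases,

$$\|g_k\|\le C\|g_j\|\quad(k\ge j). \tag{4.2}$$

Local strong convexity gives $\|d_j\|\,\|y_j\|\le Cd_j^Ty_j$. From (0.3), (1.6) and (4.2) we then obtain

$$|\beta_k|\,\|d_{k-1}\|+|\gamma_k|\,\|d_t\|\le C\|g_k\|,\qquad\|d_k\|\asymp\|s_k\|\asymp\|g_k\|. \tag{4.3}$$

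Here the lower bound on $\|s_k\|$ comes from the second inequality in (1.6). In particular $\alpha_k$, $\beta_k$ and $\gamma_k$ are bounded. The lower bounds in (1.3) tend to $-\infty$ by (iii), so truncation eventually ceases. Define

$$\varepsilon_t=\sup_{k\ge t}\Big(\sigma_k+\frac{\|y_k-Hs_k\|}{\|s_k\|}\Big),\qquad E_t=|g_{t+1}^Tu_t|+\varepsilon_t\|g_{t+1}\|.$$

Then $\varepsilon_t\to0$, and $\varepsilon_t\|g_k\|\le CE_t$ for all $k>t$.

**Lemma 4.2** *Under Assumption 2, all sufficiently large consecutive restart indices $t<t'$ satisfy*

$$\|g_{t'+1}\|^2\le CE_t\|g_{t+1}\|. \tag{4.4}$$

**Proof** If Step 4 resets $d_{t+1}$, then

$$(1-c_2)\|g_{t+1}\|^2<|\beta_{t+1}g_{t+1}^Td_t|\le CE_t\|g_{t+1}\|,$$

and (4.4) follows from (4.2). Suppose that there is no reset. By (0.3), $d_{t+1}^Ty_t=0$, and $d_k^Ty_t=\beta_kd_{k-1}^Ty_t$ for $t+1<k\le t'$. Using also the symmetry of $H$, we get

$$d_k^Ty_t=0,\qquad|u_t^Ty_k|\le2\varepsilon_t\|s_k\|\qquad(t<k\le t'). \tag{4.5}$$

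We claim that

$$|g_k^Tu_j|\le CE_t\qquad(t\le j<k\le t'+1), \tag{4.6}$$

$$|d_k^THu_j|\le CE_t\qquad(t\le j<k\le t'). \tag{4.7}$$

By (4.3) and the definition of $\varepsilon_t$, (4.7) is equivalent to $|d_k^Ty_j|\le CE_t\|g_j\|$. Moreover, for $t<i\le t'$ the vector $g_i$ is a combination of $u_i$, $u_{i-1}$ and $u_t$ with coefficients $O(\|g_i\|)$. Thus (4.6) for a given $k$ implies

$$|g_k^Tg_i|\le CE_t\|g_i\|\qquad(t<i<k). \tag{4.8}$$

We argue by induction on $k$. There are at most $n$ stages, so the constants remain uniform. For $k=t+1$, the claims follow from the definition of $E_t$ and (4.5). If both hold for $k-1$, then for $j<k-1$,

$$g_k^Tu_j=g_{k-1}^Tu_j+\alpha_{k-1}d_{k-1}^THu_j+O(\varepsilon_t\|s_{k-1}\|)=O(E_t).$$

Also $|g_k^Tu_{k-1}|\le\varepsilon_t\|g_{k-1}\|$. This proves (4.6) for $k$.

If $k\le t'$, then (4.7) for $j=t$ follows from (4.5). For $t<j<k$, write

$$d_k^Ty_j=(-g_k+\beta_kd_{k-1})^Ty_j+\gamma_kd_t^Ty_j.$$

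The last term is $O(E_t\|g_j\|)$ by (4.3) and (4.5). The first term vanishes if $j=k-1$. If $j<k-1$, it is $O(E_t\|g_j\|)$ by (4.8) with $i=j,j+1$, by (4.2), and by (4.7) for $k-1$. The claim is proved.

Now take $k=t'+1$. The restart at this iteration has three possible causes.

If (1.4) holds, then (4.8) gives $c_1\|g_k\|^2\le CE_t\|g_{k-1}\|$.

If the trial direction violates (1.5), then by (4.3) and (4.6),

$$\min\{1-c_2,c_3-1\}\|g_k\|^2\le|g_k^T(\beta_kd_{k-1}+\gamma_kd_t)|\le CE_t\|g_k\|.$$

If $k=t+n$, let $U$ be the square matrix with columns $u_t,\dots,u_{k-1}$. The diagonal entries of $U^THU$ are at least $\lambda_{\min}(H)$. By (4.7), (4.3) and (4.2), its other entries are $O(E_t/\|g_k\|)$. So either $\|g_k\|\le CE_t$, or the least eigenvalue of $U^THU$ is at least $\lambda_{\min}(H)/2$. In the latter event $\|U^{-1}\|\le C$, and (4.6) again gives $\|g_k\|\le C\|U^Tg_k\|\le CE_t$.

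In each case (4.4) follows from (4.2). □

**Theorem 3** *Under Assumption 2, only finitely many parameters are truncated by (1.3), and*

$$\|x_{t+n}-x^*\|=o(\|x_t-x^*\|) \tag{4.9}$$

*as $t\to\infty$ through the restart indices. Consequently $\|x_k-x^*\|^{1/k}\to0$. If in addition $\nabla^2f$ is Lipschitz continuous near $x^*$ and $\sigma_k=O(\|g_k\|)$, then for some $C,c>0$,*

$$\|x_k-x^*\|\le C\exp\big(-c\,\psi^{k/(n-1)}\big) \tag{4.10}$$

*with $\psi=(1+\sqrt{17})/4$. If moreover $\sigma_k=0$ for all large $k$, one may take $\psi=(1+\sqrt3)/2$.*

**Proof** The first assertion was shown after (4.3). Since $E_t\le C\varepsilon_t\|g_t\|$ and $t'+1\le t+n$, Lemma 4.2 and (4.2) give $\|g_{t+n}\|\le C\varepsilon_t^{1/2}\|g_t\|$, which proves (4.9). Any $n-1$ consecutive indices contain a restart index. Hence $\|g_{k+2n}\|=o(\|g_k\|)$, and $\|x_k-x^*\|^{1/k}\to0$.

Under the additional hypotheses, $\varepsilon_t\le C\|g_t\|$. Put $h_j=\|g_{t_j+1}\|$ and note that $\|g_{t_j}\|\le Ch_{j-1}$. Then $E_{t_j}\le Ch_{j-1}^2$ in general, and $E_{t_j}\le Ch_{j-1}h_j$ for exact line searches. Lemma 4.2 gives, respectively,

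$$h_{j+1}\le C_0h_{j-1}h_j^{1/2}\qquad\text{and}\qquad h_{j+1}\le C_0h_{j-1}^{1/2}h_j$$

for a constant $C_0$. The numbers $L_j=-\log(C_0^2h_j)$ tend to infinity and satisfy, respectively,

$$L_{j+1}\ge\tfrac12L_j+L_{j-1}\qquad\text{and}\qquad L_{j+1}\ge L_j+\tfrac12L_{j-1}.$$

The two values of $\psi$ are the positive characteristic roots of these recurrences, so $L_j\ge c\psi^j$ for large $j$. Since $t_j\le1+(j-1)(n-1)$, (4.10) follows from (4.2). □

We do not claim that the orders in (4.10) are optimal. The proof of Theorem 3 applies equally when (1.3) is omitted altogether, but Case A of Section 2 shows that global convergence is then lost. The choice $\tau=1$, $\omega(r)=\log(3+r)$ satisfies both (0.5) and Assumption 2(iii), so Theorems 2 and 3 both apply to it.
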